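# THE MINIMAX RISK FOR SPARSE NORMAL MEANS TO WITHIN AN ADDITIVE CONSTANT, AND THE PRICE OF ADAPTING TO VERY SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

SUMMARY: Let $R_n(k)$ be the minimax risk, under summed squared error, for estimating the mean of $N(\theta,I_n)$ when at most $k$ coordinates of $\theta$ are nonzero. Let $1-M(\varepsilon)$ be the least Fisher information among the mixtures $(1-\varepsilon)\Phi+\varepsilon\,\Phi*\nu$. We show that $0\le nM(k/n)-R_n(k)\le C$ for all $1\le k\le n$, with $C$ an absolute constant. The difference tends to $0$ when $k/n\to0$, and is bounded away from $0$ when $k/n$ is bounded away from $0$ and $1$. If $k$ is unknown but at most $n^\alpha$, with $0<\alpha<\frac12$ fixed, the smallest attainable worst-case excess over $R_n(k)$ is asymptotic to $(\frac12\log n\,\log\log n)^{1/2}$.

## 1. INTRODUCTION

Bickel and Collins (1982) studied a problem posed by Mallows (1978), that of finding

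$$1-M(\varepsilon)=\inf_\nu I\big((1-\varepsilon)\Phi+\varepsilon\,\Phi*\nu\big),\qquad 0<\varepsilon\le1. \tag{1.1}$$

Here $I$ is Fisher information for location, $\Phi$ is the standard normal distribution, with density $\phi$, and $\nu$ ranges over probability measures. They showed that for $\varepsilon<1$ the infimum is attained by a proper, symmetric, discrete $\nu$. The number $M(\varepsilon)$ is the largest Bayes risk for one normal mean among priors with mass at least $1-\varepsilon$ at $0$.

The corresponding problem without a prior is the basic problem of sparse estimation. We observe $X\sim N(\theta,I_n)$, let $\|\theta\|_0$ count the nonzero coordinates of $\theta$, and put

$$R_n(k)=\inf_{\hat\theta}\ \sup_{\|\theta\|_0\le k}E_\theta\|\hat\theta-\theta\|^2. \tag{1.2}$$

We show that (1.1) determines the total risk (1.2) up to a bounded error, whatever $n$ and $k$ may be.

In Section 2 we prove a finite sample lower bound for sparse decision problems with an arbitrary dominated model and an arbitrary nonnegative loss. In Section 3 we apply it in two situations.

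(i) *Known sparsity.* For all $1\le k\le n$, with $L=\log(2n/k)$,

$$0\le nM(k/n)-R_n(k)\le C\{L\log(1+L)\}^{-1/2}. \tag{1.3}$$

When $k/n$ stays in a compact subset of $(0,1)$, the difference is of exact order $1$.

(ii) *Unknown sparsity.* For fixed $0<\alpha<\frac12$, one estimator has risk at most

$$R_n(\|\theta\|_0)+(1+o(1))\big(\tfrac12\log n\,\log\log n\big)^{1/2} \tag{1.4}$$

at every $\theta$ with $\|\theta\|_0\le n^\alpha$. The constant $\frac12$ under the root cannot be lowered.

Earlier work on (1.2) controls the relative error. It is known that $R_n(k)\sim2k\log(n/k)$ when $k/n\to0$, and that $R_n(k)\sim nM(\varepsilon)$ when $k/n\to\varepsilon>0$. See Donoho, Johnstone, Hoch and Stern (1992), Donoho and Johnstone (1994) and Johnstone (2019). Guo, Weng and Maleki (2022) give second order expansions in the sparse case, with remainders that are still allowed to diverge. The usual lower bounds start from an independent prior and lose a diverging amount in making it obey the constraint.

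For unknown $k$, Abramovich, Benjamini, Donoho and Johnstone (2006) and Jiang and Zhang (2009) construct estimators whose maximum risk is $1+o(1)$ times the minimax risk over wide ranges of sparsity. At that precision adaptation appears to be free. Its price in (1.4) is of smaller order than the risk $2\log n$ due to a single nonzero coordinate.

Several ideas below are borrowed. The small $\varepsilon$ behaviour of (1.1) was studied by Bickel (1983) and, for nonnegative means, by Johnstone (1994). Our Lemmas 1 and 2 follow Johnstone's use of a two point prior and its logistic Bayes rule. The proof of Theorem 1 splits a common component off two densities, as is done in the study of privacy under shuffling (Balle et al. (2019), Feldman et al. (2021)). Coordinatewise and general rules have been compared in compound decision theory by Hannan and Robbins (1955), Greenshtein and Ritov (2009) and Han and Niles-Weed (2024). Their bounds concern finite or bounded parameter sets, whereas (1.3) is uniform over unbounded means and all degrees of sparsity.

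## 2. THE GENERAL RESULT

Let $p_\theta$ be a family of densities with a distinguished parameter value $0$. Fix a nonnegative loss, and let $r(d,\theta)$ be the risk of a rule $d$ based on one observation. For a prior $\nu$ and $u,v\ge0$ put

$$g=\int p_\theta\,\nu(d\theta),\qquad B(u,v)=\inf_d\Big\{u\,r(d,0)+v\int r(d,\theta)\,\nu(d\theta)\Big\}.$$

Define $R_n(k)$ as in (1.2), for independent $X_i\sim p_{\theta_i}$ and summed loss. We need one condition.

(A) There are a probability density $p_*$ and numbers $a,b\in(0,1]$ such that $g\ge ap_*$ and $p_0\ge bp_*$.

**Theorem 1:** Let (A) hold and $1\le k<n$. If $K_1\sim\mathrm{Bin}(k,a)$ and $K_0\sim\mathrm{Bin}(n-k,b)$ are independent, then

$$R_n(k)\ge E\,B(K_0/b,\;K_1/a). \tag{2.1}$$

**Proof:** Choose a set $S$ of $k$ indices uniformly at random. Draw $\theta_i$ independently from $\nu$ for $i\in S$, and put $\theta_i=0$ otherwise. We bound the Bayes risk of a fixed coordinate $i$.

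Generate each $X_j$, $j\ne i$, as follows. Declare $j$ *hidden* with probability $a$ if $j\in S$, and with probability $b$ if $j\notin S$. A hidden $X_j$ is drawn from $p_*$. Any other is drawn from the normalization of $g-ap_*$ or of $p_0-bp_*$, as appropriate.

Let $\mathcal G$ record which $j\ne i$ are hidden and, for those that are not, whether they lie in $S$. Given $\mathcal G$, the $X_j$ with $j\neq i$ are independent of $(\theta_i,X_i)$. The conditional Bayes risk of coordinate $i$ is therefore at least $B\big(P(i\notin S\mid\mathcal G),P(i\in S\mid\mathcal G)\big)$.

Let $K_1'$ and $K_0'$ be the numbers of members and nonmembers of $S$ that $\mathcal G$ does not identify, counting $i$. They are functions of $\mathcal G$, and by symmetry $P(i\in S\mid\mathcal G)$ depends on them alone. Now

$$P(i\in S,K_1'=x,K_0'=y)=\frac kn\,P\{\mathrm{Bin}(k-1,a)=x-1\}\,P(K_0=y)=\frac{x}{na}P(K_1=x,K_0=y).$$

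For $i\notin S$ the same formula holds with $y/(nb)$ in place of $x/(na)$. Since $B$ is homogeneous of degree one, coordinate $i$ has Bayes risk at least $n^{-1}EB(K_0/b,K_1/a)$. Sum over $i$. □

From now on $p_\theta=\phi(\cdot-\theta)$ and the loss is squared error. We use the following parts of Theorems 1 and 3 and inequality (2.7) of Bickel and Collins (1982). For $0<\varepsilon<1$, a symmetric probability $\nu$ on the real line attains (1.1). Put

$$f=(1-\varepsilon)\phi+\varepsilon g,\qquad \psi=-f'/f,\qquad \delta(x)=x-\psi(x).$$

The Bayes rule $\delta$ has a risk function $r$ with finite maximum $r_1$, and $r=r_1$ on the support of $\nu$. Thus, with $r_0=r(0)$,

$$M(t)\le(1-t)r_0+tr_1\quad\text{for all }t,\text{ with equality at }t=\varepsilon. \tag{2.2}$$

It follows that $r_1$ is nonincreasing in $\varepsilon$. Since $X$ is the only rule with maximum risk $1$, we have $r_0<M(\varepsilon)<1<r_1\le1/\varepsilon$. Applying $\delta$ to each coordinate gives

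$$R_n(j)\le(n-j)r_0+jr_1,\qquad 0\le j\le n. \tag{2.3}$$

In particular $\Delta=nM(k/n)-R_n(k)$ is nonnegative. Also $\delta$ is odd and increasing, so $r(x)\ge\frac12\{\delta(x)-x\}^2$ and

$$|\psi|\le s:=(2r_1)^{1/2}. \tag{2.4}$$

**Remark 2.1.** Take $\varepsilon=k/n$ and this $\nu$ in Theorem 1. The variables $\zeta=K_1/(ak)$ and $\xi=K_0/\{b(n-k)\}$ have mean $1$. Hence $\Delta\le E\mathcal R$, where $\mathcal R$ is the excess Bayes risk of $\delta$ for the weights $u=(n-k)\xi$, $v=k\zeta$.

With $\rho=\varepsilon g/f$, the Bayes rule for these weights is $\zeta\delta/\{\rho\zeta+(1-\rho)\xi\}$. Therefore

$$\mathcal R=n(\zeta-\xi)^2\int\frac{\delta^2(1-\rho)^2f}{\rho\zeta+(1-\rho)\xi}\,dx\le(n-k)\,r_0\,\frac{(\zeta-\xi)^2}{\xi}. \tag{2.5}$$

Trivially, also $\mathcal R\le(n-k)\xi r_0+k\zeta r_1$.

## 3. APPLICATIONS

### (i) Known sparsity

Let $\sigma(x)=(1+e^{-x})^{-1}$, and let $V_1,V_2$ have distribution functions $\sigma,\sigma^2$. For $\mu,L>0$ put

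$$\tau=\frac L\mu+\frac\mu2,\qquad z=\tau-\mu,\qquad d(x)=\mu\,\sigma(\mu(x-\tau)).$$

The rule $d$ minimizes $e^LE_0d^2+E_\mu(d-\mu)^2$, and the minimum is

$$H(\mu,L)=\mu^2E\,\Phi(z+V_1/\mu). \tag{3.1}$$

Let $H(L)=\max_\mu H(\mu,L)$.

**Theorem 2:**

a) There is an absolute constant $C$ such that (1.3) holds for all $1\le k\le n$.

b) For each $\eta>0$ there is $c(\eta)>0$ such that $\Delta\ge c(\eta)$ whenever $\eta\le k/n\le1-\eta$.

c) For fixed $0<\alpha<\frac12$, $R_n(k)=kH(\log(2n/k))+o(1)$ uniformly in $1\le k\le n^\alpha$.

**Remark 3.1.** The prior used in Theorem 1 has least favorable marginals. So $nM(k/n)$ is the minimax risk among coordinatewise rules, and $\Delta$ is the whole gain from using all coordinates to estimate each one. We do not evaluate $C$, nor identify a limit for $\Delta$ when $k/n\to\varepsilon\in(0,1)$.

We need two lemmas about one coordinate.

**Lemma 1:** For large $L$ the maximizer $\mu=\mu(L)$ of (3.1) is unique and smooth in $L$. For this $\mu$ put $h_0=e^LE_0d^2$, $h_1=E_\mu(d-\mu)^2$ and $q=\Phi(-z)$, so that $H=h_0+h_1$. As $L\to\infty$,

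$$\mu^2\sim2L,\quad z^2\sim\log L,\quad\mu\phi(z)\to2,\quad q\sim\frac2{\mu z}\sim\Big(\frac2{L\log L}\Big)^{1/2},\quad\Phi(-\tau)\sim\frac{2e^{-L}}{\mu^2}. \tag{3.2}$$

With primes denoting derivatives in $L$,

$$\mu'\sim\tau'\sim1/\mu,\qquad(\log q)'\to0,\qquad H'=h_0\to2,\qquad H''\to0. \tag{3.3}$$

**Proof:** The $V_i$ have exponential tails, and $\phi(x+v/\mu)\le\phi(x)e^{x|v|/\mu}$. By dominated convergence, uniformly for $2\le x\le\mu^{2/3}$, replacing $x$ by $x\pm V_i/\mu$ in $\Phi(-x)$, $\phi(x)$ or $\phi'(x)$ and averaging changes it by a factor $1+o(1)$. Inserting a power of $|V_i|$ costs a bounded factor.

For fixed $L$, $\mu=(2L+z^2)^{1/2}-z$ decreases in $z$. At $z=(\log L)^{1/2}$, (3.1) equals $2L-O((L\log L)^{1/2})$. For $z\ge L^{1/4}$ it is at most $\mu^2\le2L-L^{3/4}$. For $z\le2$ it is at most $2L\{\Phi(2)+o(1)\}$, because $\mu\le(2L)^{1/2}+2|z|$ and the expectation in (3.1) decays exponentially as $z\to-\infty$. So every maximizer has $2<z<L^{1/4}$.

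With $A=z+V_1/\mu$ we have $\partial_\mu H(\mu,L)=\mu F$, where

$$F(z,\mu)=E\{2\Phi(A)-(\mu+A)\phi(A)\}.$$

In the range just found, $F_z\sim\mu z\phi(z)$ and $F_\mu\sim-\phi(z)$. Thus $F$ is strictly monotone for fixed $L$, and the maximizer is unique. The equation $F=0$ forces $z\to\infty$ and $\mu\phi(z)\to2$. Together with $\tau^2=2L+z^2$ this gives (3.2).

Along $F=0$ we have $dz/d\mu\sim1/(\mu z)$. Since $L=\mu z+\mu^2/2$, it follows that $\mu'\sim1/\mu$ and $z'\sim1/(\mu^2z)$. The envelope theorem gives $H'=h_0=\mu E\phi(A)$, and one more differentiation gives $H''=O(\mu^{-2})$. This proves (3.3). □

Fix $\beta\in(0,1)$, and $\gamma\in(1,2)$ with $(\gamma-1)^2>\beta$. Define

$$D_L(x)=\operatorname{sgn}(x)\,d(|x|)\ \text{ if }|x|\le\gamma\mu,\qquad D_L(x)=x\ \text{ otherwise},$$

and let $r_L$ be its risk function. Put $\Psi(w)=(w-1)^2/(w+1)$, a convex Lipschitz function on $[0,\infty)$, and

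$$w_L(\theta)=\frac{P_\theta(|X|>\tau)-2\Phi(-\tau)}q,\qquad U_L=\max\big\{L^{1/3}\Psi(w_L),\ -3\log(w_L+e^{-L/2})-4z\big\}.$$

The next lemma says that a mean whose chance of crossing $\tau$ differs from $q$ has correspondingly smaller risk.

**Lemma 2:** For large $L$, uniformly in $\theta$,

$$r_L(0)\le2e^{-L}\{h_0+O(e^{-\beta L})\},\qquad r_L(\theta)\le h_1-U_L(\theta)+O(e^{-\beta L}), \tag{3.4}$$

and $|\partial_Lr_L(\theta)|=O(\mu)$. Moreover, as $\varepsilon\to0$,

$$M(\varepsilon)=\varepsilon H(\log(2/\varepsilon))+O(\varepsilon^{1+\beta}). \tag{3.5}$$

**Proof:** The bound at $0$ follows from $r_L(0)\le2E_0d^2+E_0(X^2;|X|>\gamma\mu)$.

For the second bound take $\theta\ge0$, and let $w=\Phi(\theta-\tau)/q$, so that $|w-w_L|\le e^{-L}$. Put

$$\tilde r(\theta)=E_\theta(d-\theta)^2=\theta^2-2\theta\mu S_1+\mu^2S_2,\qquad S_i(\theta)=E\Phi(\theta-\tau-V_i/\mu).$$

Then $\tilde r(\mu)=h_1=\mu^2-O(\mu/z)$. Also $\tilde r'(\mu)=0$, since $h_0+\tilde r(\theta)\ge H(\theta,L)$ with equality at the maximizer $\mu$.

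If $\theta\le\tau-2$, then $r_L\le\tilde r+O(e^{-\beta L})$. Indeed, the event $|X|>\gamma\mu$ adds $O(e^{-\beta L})$, and the rest of the event $X<0$ adds at most $6\mu E_0d\le6\mu^2e^{-L}$.

The normal hazard rate at $x>0$ is at most $x+1$. Hence, at $\theta=\mu-y$ with $y\ge0$,

$$\log(1/w)\le(z+1)y+y^2/2. \tag{3.6}$$

In particular the second entry of $U_L$ is negative when $\theta\ge\mu-1$. We consider three ranges.

*The range $\theta=\mu-y$, $1\le y\le\mu$.* Here $\tilde r\le\theta^2+\mu^2S_1(\mu)$, so

$$h_1-\tilde r\ge y(2\mu-y)-O(\mu/z)\ge\mu/2\ge L^{1/3}\Psi(w).$$

If $y\le0.7\mu$, then $h_1-\tilde r\ge1.2\mu y\ge3\log(1/w)$ by (3.6). Otherwise $h_1-\tilde r\ge0.9\mu^2\ge3L/2$. Both entries of $U_L$ are thus covered.

*The range $\mu-1\le\theta\le\tau-2$.* With $u=\tau-\theta$,

$$\tilde r''=2-4\mu S_1'-2\theta\mu S_1''+\mu^2S_2''=-(1+o(1))\mu^2u\phi(u).$$

Integrating twice from $\mu$ gives

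$$h_1-\tilde r=(1+o(1))\,\mu^2q\,\{w(\theta)-1-w'(\mu)(\theta-\mu)\}.$$

As a function of $v=z(\theta-\mu)$, $w$ is convex on this range and converges to $e^v$ in $C^2[-1,1]$. So the expression in braces is at least $c\Psi(w)$ for $|v|\le1$. By convexity it is at least $c$ for $v<-1$, and at least $0.4(w-1)$ for $v>1$. This suffices, because $\mu^2q/L^{1/3}\to\infty$.

*The range $\theta\ge\tau-2$.* We always have $|D_L(x)-x|\le(1+o(1))\mu$. For $|x|\ge\tau+1$, an event of probability at least $\Phi(-3)$, the bound improves to $(\gamma-1+o(1))\mu$. Hence $h_1-r_L\ge c\mu^2\ge L^{1/3}/q\ge U_L$. This proves (3.4).

For the derivative, (3.3) gives $\int_0^{\gamma\mu}|\partial_Ld|\,dx=O(1)$, while $|D_L(x)-\theta|\phi(x-\theta)=O(\mu)$. The jumps at $\pm\gamma\mu$ move at speed $O(1/\mu)$, and there the integrand of the risk jumps by $O(\mu^2)$. So $|\partial_Lr_L|=O(\mu)$.

Finally let $L=\log(2/\varepsilon)$. The upper bound in (3.5) follows from (3.4). For the lower bound use the prior with masses $1-\varepsilon,\varepsilon/2,\varepsilon/2$ at $0,\mu,-\mu$, and ignore the loss when $\theta X<0$. For any $\mu>0$, its Bayes risk is then seen to be at least

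$$\varepsilon(1-\varepsilon)\{H(\mu,L)-\mu^2\Phi(-\mu)\}. \tag{3.7}$$

Take $\mu=\mu(L)$. □

**Proof of a):** The case $k=n$ is trivial. Let $\varepsilon=k/n<1$, and let $\varepsilon_0$ be a small absolute constant.

*Suppose $\varepsilon\ge\varepsilon_0$,* so that $s$ in (2.4) is bounded. The posterior odds $\Omega=\varepsilon g/\{(1-\varepsilon)\phi\}$ are even and log convex, and $\{\log(1+\Omega)\}'=\delta$. With $x_1=s+2$, (2.4) gives

$$\Omega(x_1)\ge1,\qquad\Omega(2x_1)\le\{1+\Omega(0)\}e^{4x_1^2}.$$

Since $\Omega(x_1)^2\le\Omega(0)\Omega(2x_1)$, the number $\Omega(0)$ is bounded below by a positive absolute constant. Condition (A) holds with $p_*=\phi$, $b=1$ and $a=\Omega(0)(1-\varepsilon)/\varepsilon$. Then $\xi=1$, and (2.5) gives

$$\Delta\le(n-k)r_0/(ak)\le1/\Omega(0).$$

*Suppose $\varepsilon<\varepsilon_0$,* and use Lemma 2 with $\beta=\frac12$. By (2.2) at $t=2\varepsilon$, (3.5) and (3.3),

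$$r_0\le2M(\varepsilon)-M(2\varepsilon)\le3\varepsilon.$$

The rule $D_L$ has Bayes risk at least $M(\varepsilon)$ under the least favorable prior. Comparing (3.4) with (3.5) gives $\int U_L\,d\nu=O(e^{-\beta L})$. As $\Psi(w)\ge w-3$, it follows that $\int\Phi(|\theta|-\tau)\,d\nu\le5q$.

Put $\tau_1=\tau-1/z$. Treating $x\ge-2z$ and $x<-2z$ separately shows that $\Phi(x+1/z)\le C\Phi(x)+q$. Therefore

$$a:=\int_{|x|\le\tau_1}g\ \ge\ 1-Cq.$$

Also $\Phi(-\tau_1)\ge e^{\tau_1/z}\Phi(-\tau)\ge\varepsilon L^3$. Since $g/\phi$ increases in $|x|$, it is at most $1/\{2\Phi(-\tau_1)\}$ on $[-\tau_1,\tau_1]$. Thus (A) holds with $p_*=a^{-1}g\,1_{[-\tau_1,\tau_1]}$ and $b=\varepsilon L^2$.

Now $\operatorname{Var}\zeta\le Cq/k$ and $\operatorname{Var}\xi\le2/(kL^2)$. Use (2.5) when $\xi\ge\frac12$. When $\xi<\frac12$, use the trivial bound on $\mathcal R$ and Chebyshev's inequality. We obtain

$$\Delta\le6k(\operatorname{Var}\zeta+\operatorname{Var}\xi)+4nM(\varepsilon)\operatorname{Var}\xi\le C(q+1/L).$$

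By (3.2) this proves a).

**Proof of b):** Constants here depend only on $\eta$. By Section 2, $r_1$ is bounded and $r_1-1\ge c$.

We first show that $f$ satisfies a Poincaré inequality. Let $\pi$ be the least favorable prior. By (2.4),

$$E_\pi(e^{t(\theta-x)}\mid X=x)=e^{t^2/2}f(x+t)/f(x)\le e^{t^2/2+s|t|}.$$

So the posterior variance, and with it $\psi'$, is bounded. For $y\ge0$ let $\chi(x)=P_\pi(\theta>y\mid X=x)$. Its derivative is the posterior covariance of $\theta$ and $1\{\theta>y\}$, so

$$|\chi'|\le C\{\chi(1-\chi)\}^{1/2}\le C\exp\{-(|x-y|-s)_+^2/4\}.$$

By Stein's identity $r(\theta)=1+E_\theta(\psi^2-2\psi')$, and $r=r_1$ on the support of $\nu$. Integration by parts gives

$$(r_1-1)\,\pi(y,\infty)=\int(\psi^2-2\psi')f\chi=-\int\psi^2f\chi+2\int\psi f\chi'\le Cf(y),$$

where we used $f(x)\le f(y)e^{s|x-y|}$. Hence, for $x\ge0$ and $Z$ standard normal,

$$\int_x^\infty f\le P(Z>x)+C\,Ef(x-Z)\le Cf(x).$$

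For a symmetric density this bound implies $\operatorname{Var}(u)\le C\,E\|\nabla u\|^2$ under every product $f^{\otimes n}$, with $C$ free of $n$ (Bobkov and Houdré (1997)).

Take any finitely supported prior on $\{\|\theta\|_0\le k\}$. Let $p$ be the marginal density of $X$, and write the Bayes risk as $nM-\Delta'$, where $M=M(\varepsilon)$. Then

$$\Delta'=E\mathcal U+\int\|\nabla\log(p/f^{\otimes n})\|^2p,\qquad\mathcal U=nM-\sum r(\theta_i)\in[0,n].$$

The Poincaré inequality for $(p/f^{\otimes n})^{1/2}$ shows that the total variation distance $v$ between $p$ and $f^{\otimes n}$ satisfies $v^2\le C\Delta'$.

Let $u=1+\psi^2-2\psi'-M$, a bounded function with $E_\theta u=r(\theta)-M$. Put $Y=n^{-1/2}\sum u(X_i)$. Under $f^{\otimes n}$ we have $EY^2=\int u^2f$ and $EY^4\le C$. So, by Cauchy–Schwarz,

$$E_pY^2\ge\int u^2f-Cv^{1/2}.$$

On the other hand, condition on $\theta$, which has at least $n-k$ zeros:

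$$E_pY^2=\frac{E\mathcal U^2}n+\frac1n\sum_i\big[Eu^2(X_i)-E\{r(\theta_i)-M\}^2\big]\le\Delta'+\int u^2f+Cv-(1-\varepsilon)(M-r_0)^2.$$

Since $M-r_0=\varepsilon(r_1-r_0)\ge c$, the two bounds force $\Delta'\ge c(\eta)$. By the minimax theorem, $\Delta$ is the infimum of $\Delta'$ over these priors.

**Proof of c):** Combine a) with (3.5), taking $\beta>\alpha/(1-\alpha)$. □

### (ii) Unknown sparsity

Define the price of adaptation by

$$A_n(\alpha)=\inf_{\hat\theta}\ \sup_{\|\theta\|_0\le n^\alpha}\big\{E_\theta\|\hat\theta-\theta\|^2-R_n(\|\theta\|_0)\big\}.$$

**Theorem 3:** If $0<\alpha<\frac12$, then $A_n(\alpha)\sim(\frac12\log n\,\log\log n)^{1/2}$. The asymptotic lower bound holds for every $\alpha>0$.

**Remark 3.2.** The following estimator attains the bound. Fix $\beta\in(\alpha/(1-\alpha),1)$ and let $j_n=\lceil n^\alpha\log n\rceil$. For a trial sparsity $m\in[1,n^\alpha\log^2n]$ put $L=\log(2n/m)$ and

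$$y=qm+2n\Phi(-\tau). \tag{3.8}$$

This is essentially the expected number of $|X_i|$ above $\tau$ when $m$ means equal $\mu$. By Lemma 1 the second term is $o(y)$, and $d\log y/d\log m\to1$ uniformly. So (3.8) defines $m,L,\tau,\dots$ as functions of $y\in[\frac12,j_n+1]$, with $y\,d\tau/dy\sim-1/\mu$.

Let $N(y)=\#\{i:|X_i|>\tau(y)\}$, and put

$$y_0=\tfrac12,\qquad y_1=2,\qquad y_j=j+\tfrac34\quad(j\ge2).$$

Let $J$ be the least $j<j_n$ with $N(y_j)\le j$, and let $J=j_n$ if there is none. Let $J_i$ be the same index computed without $X_i$. The estimator is

$$\hat\theta_i=D_{L(y_{J_i})}(X_i). \tag{3.9}$$

The index $J$ comes from a step-down false discovery rate rule, of the kind considered by Abramovich et al. (2006), at a level of about $\{\log L/(2L)\}^{1/2}$.

**Remark 3.3.** The $y_j$ are due to Braess and Sauer (2004). They prove that the binomial estimate with these numerators has maximum Kullback–Leibler risk $(\frac12+o(1))/N$ in $N$ trials. Passing to the Poisson limit with Fatou's lemma gives the form we use. If $\mathrm{KL}(x,y)=y-x+x\log(x/y)$ and $P$ is Poisson with mean $\lambda\ge0$, then

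$$E\,\mathrm{KL}(\lambda,y_P)\le\tfrac12. \tag{3.10}$$

**Remark 3.4.** The restriction $\alpha<\frac12$ allows $D_L$ to ignore all but the first pair of atoms of $\nu$. We do not know whether the upper bound holds without it.

Write $q_n$ for the value of $q$ at $L=\log n$. By (3.2), Theorem 3 asserts that $A_n(\alpha)\sim1/q_n$.

**Proof of the lower bound:** Put $k_0=\log n$, and fix $\mu,\tau,z$ at their values for $L_0=\log(2n/k_0)$. Let the $\theta_i$ be independent, with masses $1-\varepsilon,\varepsilon/2,\varepsilon/2$ at $0,\mu,-\mu$. Let $t=\log\{\varepsilon/(1-\varepsilon)\}$ range over the interval of half width $\ell(k_0q_n)^{-1/2}$ centered at its value for $\varepsilon=k_0/n$. Here $\ell$ is fixed, so the width tends to $0$. Write $f_t$, $\delta_t$ and $\rho_t$ for the marginal density, the Bayes rule and the posterior probability of a nonzero mean.

Suppose $\hat\theta$ has excess risk at most $A$ on $\{\|\theta\|_0\le n^\alpha\}$. We may assume $|\hat\theta_i|\le\mu$, so that the event $\|\theta\|_0>n^\alpha$ contributes $o(1)$ to its risk. By (2.3), its Bayes risk given $t$ is at most $nM(\varepsilon)+A+o(1)$.The functions $H(L)$ and $H(\mu,L)$ are tangent at $L_0$. Their second derivatives in $L$ are $o(1)$ nearby, by (3.3) and by (3.1) respectively. So (3.5) and (3.7) show that $nM(\varepsilon)$ exceeds the optimal Bayes risk given $t$ by $o(1/q_n)$. Hence, uniformly in $t$,

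$$\sum_iE_t\{\hat\theta_i-\delta_t(X_i)\}^2\le A+o(1/q_n). \tag{3.11}$$

For $|x|\ge1$ we have $\rho_t(x)=\sigma(\mu(|x|-\tau)+o(1))$. The score for $t$ is $\rho_t-\varepsilon$, so the sample has Fisher information at most

$$n\varepsilon E_\mu\rho_t=(1+o(1))k_0q_n.$$

Also $\partial_t\delta_t=\mu\rho_t(1-\rho_t)\tanh(\mu x)$. By (3.2) and $\int\sigma(1-\sigma)^2=\frac12$,

$$\int(\partial_t\delta_t)^2f_t\ge(1-o(1))\,\varepsilon\mu\phi(z)\int\sigma(1-\sigma)^2=(1-o(1))\,\varepsilon.$$

As $t$ varies, $f_t(x)$ and $\partial_t\delta_t(x)$ change by factors $1+o(1)$, uniformly in $x$.

Give $t$ the cosine squared prior on its interval, which has Fisher information $\pi^2k_0q_n/\ell^2$. The van Trees inequality (Gill and Levit (1995)) bounds the average squared error in estimating a smooth function of $t$ from below. The bound is the square of the mean derivative, divided by the sum of the mean sample information and the prior information. Apply it for each fixed value $X_i=x$ to the function $\delta_t(x)$, with the other coordinates as data. Integrating over $x$ and summing over $i$, the average of the left side of (3.11) is at least

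$$(1-o(1))\,\frac{k_0}{k_0q_n(1+\pi^2/\ell^2)}.$$

Let $n\to\infty$ and then $\ell\to\infty$.

**Proof of the upper bound:** Take any sequence of vectors $\theta$ with $k=\|\theta\|_0\le n^\alpha$. We may pass to subsequences freely. Put $G(x)=xH(\log(2n/x))$, with $G(0)=0$. By Theorem 2 c), it suffices to bound the risk of (3.9) by $G(k)+(1+o(1))/q_n$.

Throughout the range of (3.8), $(1-o(1))q_n\le q\le2q_n$. All terms below are $O(n\log^2n)$, so events of probability $O(n^{-2})$ may be ignored. One such event is $J=j_n$, since $EN(y)\le k+o(y)$. Off that event, $N(y_J)=J$.

*Step 1. The risk for a fixed $y$.* Let $T=L^{1/3}$. Summing over the nonzero coordinates, put

$$W=\sum w_L(\theta_i),\qquad U=\sum U_L(\theta_i),\qquad Q=T\sum\Psi(w_L(\theta_i)).$$

Then $U\ge Q$, and for $k\geq 1$ convexity gives $Q\ge T(W-k)^2/(W+k)$.

The tangent to $G$ at $m$ is $x\mapsto mh_0+xh_1$, and $G''(x)=-(2+o(1))/x$ by (3.3). Thus (3.4) and the choice of $\beta$ give

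$$\sum_{i=1}^nr_L(\theta_i)-G(k)\le(2+o(1))\,\mathrm{KL}(k,m)-U+o(1).$$

We claim that, if $W\le m\log^2n$, then

$$\sum_{i=1}^nr_L(\theta_i)-G(k)\le(2+o(1))\,\mathrm{KL}(W,m)-Q/20+o(1). \tag{3.12}$$

This replaces $k$, which cannot be estimated, by $W$, which can. It is trivial for $k=0$.

Suppose $W\ge k/2>0$. With $v=\log(m/W)$,

$$\mathrm{KL}(k,m)=\mathrm{KL}(W,m)+\mathrm{KL}(k,W)+(W-k)v.$$

Here $\mathrm{KL}(k,W)\le(W-k)^2/W\le3Q/T$ and $(W-k)v\le Q/8+6Wv^2/T$. Since $\mathrm{KL}(W,m)=W(e^v-1-v)$ and $v\ge-2\log\log n$, we have $Wv^2/T=o(1)\,\mathrm{KL}(W,m)$. This gives (3.12).

Suppose $W<k/2$, so that $Q\ge Tk/6$. If $m\ge k$, then $\mathrm{KL}(k,m)\le\mathrm{KL}(W,m)$ and we are done. If $m<k$, then $\mathrm{KL}(k,m)\le k\log(k/m)$. Jensen's inequality for the second entry of $U_L$, with $ke^{-L/2}\le m$, gives

$$U\ge3k\log(k/m)-O(k\log\log n).$$

Average this bound and $U\ge Q$ with weights $0.9$ and $0.1$. The result is $U\ge2.7k\log(k/m)+Q/20$, which completes the proof of (3.12).

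Now let $\lambda(y)=EN(y)=qW+2n\Phi(-\tau)$. If $W>m\log^2n$ at $y_j$, then $\lambda(y_j)\ge\frac12y_j\log^2n$, and

$$P(J=j)\le P\{N(y_j)\le j\}\le e^{-c\log^2n}.$$

So (3.12) may be used at $y_J$.

The ratio $\mathrm{KL}(x,1)/(x-1)^2$ extends to a positive continuous function on $[0,\infty)$, asymptotic to $x^{-1}\log x$. Since $2n\Phi(-\tau)=o(y)$, it follows that

$$q\,\mathrm{KL}(W,m)=\mathrm{KL}\big(\lambda(y)-2n\Phi(-\tau),\,y-2n\Phi(-\tau)\big)\le(1+o(1))\,\mathrm{KL}(\lambda(y),y). \tag{3.13}$$

*Step 2. The location of $J$.* The function $\omega(x)=x\{2\log(e/x)\}^{1/2}$ is increasing and concave on $[0,1]$, and $\phi\le\omega\circ\Phi$. So the density of $|X_i|$ at $t>0$ is at most the nonincreasing function

$$e_i(t)=2\phi(t)+1\{\theta_i\ne0\}\,\omega(\Phi(|\theta_i|-t)).$$

Jensen's inequality and $y\,d\tau/dy\sim-1/\mu$ give

$$y\lambda'(y)\le\frac{1+o(1)}\mu\sum_ie_i(\tau)\le\kappa(y)\max\{\lambda(y),y\}, \tag{3.14}$$

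where

$$\kappa(y)=\{L^{-1}\log^+(k/y)\}^{1/2}+o(1)\le\alpha^{1/2}+o(1)\le\tfrac34.$$

Let $y^*$ be the least $y\ge\frac12$ with $\lambda(y)\le y$. Then $y^*\le2k+1$. Put $\lambda^*=\lambda(y^*)$, which equals $y^*$ unless $y^*=\frac12$. By (3.14),

$$\lambda(y)\le y^*+\tfrac34(y-y^*)\quad(y\ge y^*),\qquad\lambda(y)\ge y^{3/4}(y^*)^{1/4}\quad(y<y^*).$$

In particular $\lambda(y)$ lies between $\lambda^*$ and $y$, so $\mathrm{KL}(\lambda(y),y)\le\mathrm{KL}(\lambda^*,y)$.

Let $J^-\le J$ be defined like $J$, with the condition $N(y_j)\le j+1$. The event $y_J>y^*+x$ implies $N(y^*+x)\ge y^*+x-1$. Bernstein's inequality, with a union bound over $j$ for the second estimate, yields

$$P(y_J>y^*+x)\le Ce^{-cx^2/(y^*+x)},\qquad P(y_{J^-}<y^*/2)\le Cy^*e^{-c(y^*)^{1/4}}. \tag{3.15}$$

*Step 3. The effect of leaving out $X_i$.* Since $J_i$ is independent of $X_i$, the risk of (3.9) is $\sum_iE\,r_{L(y_{J_i})}(\theta_i)$. We have $J^-\le J_i\le J$, and $J_i=J$ except possibly for the $J$ indices with $|X_i|>\tau(y_J)$. Put $\Gamma=J\log(y_J/y_{J^-})$. The derivative bound of Lemma 2, with (3.12) and (3.13), gives

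$$E\|\hat\theta-\theta\|^2-G(k)\le E\Big\{\frac{2+o(1)}{q_n}\,\mathrm{KL}(\lambda^*,y_J)-\frac{Q(y_J)}{20}+C(\log n)^{1/2}\,\Gamma\Big\}+o(1). \tag{3.16}$$

Note that $(\log n)^{1/2}=o(1/q_n)$. There are three cases.

*Case 1: $k>y^*\log^3n$.* By (3.15) we may assume $y_J\le Cy^*\log n$. Then $W$ and both positive terms in (3.16) are $o(k)$, while $Q\ge Tk/6$. The right side of (3.16) is therefore at most $o(1)$.

In the remaining cases $k\le y^*\log^3n$. Then $\kappa(y)\to0$ uniformly for $y\ge cy^*$, for each fixed $c>0$.

*Case 2: $y^*$ is bounded.* By (3.15), $J$ has uniformly exponential tails. So $E\Gamma=O(1)$, and $\mathrm{KL}(\lambda^*,y_J)$ is uniformly integrable.

Suppose first that some coordinate has $P\{|X_i|>\tau(y^*)\}\ge c>0$. Since $\tau(y)\le\tau(y^*)+o(1)$ for all $y$, this coordinate alone makes $Q(y)\ge c'T/q_n$ for all $y$. Then the right side of (3.16) is eventually negative.

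Otherwise the largest of these probabilities tends to $0$, and $N(y^*)$ is asymptotically Poisson with mean $\lambda^*$. For each fixed $j$, (3.14) gives

$$E|N(y_j)-N(y^*)|=|\lambda(y_j)-\lambda^*|\to0.$$

Hence $J=N(y^*)$ with probability tending to $1$. By (3.10), $E\,\mathrm{KL}(\lambda^*,y_J)\le\frac12+o(1)$, as required.

*Case 3: $y^*\to\infty$.* Put $Z^*=(y_J-y^*)/\sqrt{y^*}$. By (3.15), we may restrict the positive terms of (3.16) to the event

$$\mathcal E=\{y^*/2\le y_{J^-}\le y_J\le2y^*\}.$$

On $[y^*/2,2y^*]$ we have $\lambda'=o(1)$.

The upper tail of $Z^*$ is exponential by (3.15). If $-x-1\le Z^*\le-x$ on $\mathcal E$, then $N(y)\le y^*-x\sqrt{y^*}$ at the point $y=\max\{y^*/2,\,y^*-(x+1)\sqrt{y^*}\}$. Bernstein's inequality shows that the lower tail is exponential too. Since $\mathrm{KL}(y^*,y_J)\le2(Z^*)^2$ on $\mathcal E$, we have uniform integrability.

For fixed $x$ and $|Z^*|\le x$, both $J$ and $N(y^*)$ lie between the two counts $N(y^*\pm x\sqrt{y^*})$. The difference of these counts has mean $o(\sqrt{y^*})$. On the same event $\mathrm{KL}(y^*,y_J)=(\frac12+o(1))(Z^*)^2$. Therefore

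$$E\,\mathrm{KL}(y^*,y_J)\le\frac{\operatorname{Var}N(y^*)}{2y^*}+o(1)\le\tfrac12+o(1).$$

It remains to bound $E\Gamma$. On $\mathcal E$ we have $\Gamma\le C(J-J^-)$. In this range consecutive thresholds differ by $O(1/(\mu y^*))$. So the probability that $|X_i|$ falls between two given consecutive thresholds is at most

$$p_i=C\,e_i(\tau(2y^*))/(\mu y^*),$$

and $\sum p_i=o(1)$ by (3.14).

If $J^-=j$ and $J>j+l$, then some set of $l$ coordinates has its absolute values in $(\tau(y_{j+l}),\tau(y_j)]$. Moreover $J^-$, computed without this set, still equals $j$. For a given set these two events are independent. Summing first over $j$ and then over sets,

$$P(J-J^->l,\ \mathcal E)\le\frac{(l\sum p_i)^l}{l!}\le\Big(e\sum p_i\Big)^l.$$

Thus $E\Gamma=O(1)$, and (3.16) is at most $(1+o(1))/q_n$ in every case. □
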